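# An exact norm-independent error criterion for Halpern-type iteration of $m$-accretive operators in separable uniformly Gâteaux smooth spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which errors can be allowed in the algorithm $x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nJ_{r_n}(x_n+e_n)$ for zeros of an $m$-accretive operator, under standard restrictions on the parameters. Suppose that the norm is uniformly Gâteaux differentiable and that the resolvents $J_t$ converge pointwise as $t\to\infty$. We prove strong convergence whenever the errors, discounted by the factors $1-\alpha_n$, have bounded total norm, are asymptotically finite-dimensional, and have convergent sums. Such errors need be neither summable nor $o(\alpha_n)$. Conversely, in a separable Banach space of dimension at least two, every sequence of errors that violates one of the three conditions makes the algorithm diverge for some equivalent uniformly Gâteaux differentiable norm and some such operator. The convergence theorem fails in every nonsmooth space.

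**MSC:** 47H06; 47H09; 47J25; 46B03

**Keywords:** accretive operator; proximal point algorithm; nonsummable errors; uniformly Gâteaux differentiable norm; zero point

## 1 Introduction and preliminaries

Throughout, $E$ is a real Banach space with dual $E^*$. Its norm is *uniformly Gâteaux differentiable* (UG) if, for each $v\in E$, the limit
$$\lim_{s\to0}\frac{\|x+sv\|-\|x\|}{s}$$
exists uniformly for $\|x\|=1$. In that case each $x$ has exactly one $j(x)\in E^*$ with $\langle x,j(x)\rangle=\|x\|^2=\|j(x)\|^2$, and we have the standard facts
$$\|x+y\|^2\le\|x\|^2+2\langle y,j(x+y)\rangle,\tag{1.1}$$
$$x\mapsto\langle v,j(x)\rangle\ \text{ is uniformly continuous on bounded sets, for each } v\in E.\tag{1.2}$$
A closed convex set has *normal structure* if each of its bounded closed convex subsets $K$ of positive diameter contains a point $x$ with $\sup_{y\in K}\|x-y\|<\operatorname{diam}K$.

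An operator $A\subset E\times E$ is *accretive* if
$$\|x-x'\|\le\|x-x'+\lambda(v-v')\|\qquad(v\in Ax,\ v'\in Ax',\ \lambda>0).$$
For a UG norm this is equivalent to $\langle v-v',j(x-x')\rangle\ge0$. The operator is *$m$-accretive* if, in addition, its resolvents $J_t=(I+tA)^{-1}$, $t>0$, are defined on all of $E$. They are nonexpansive, and their fixed points are the zeros of $A$. We say that $A$ has *convergent paths* if the strong limit
$$Qy=\lim_{t\to\infty}J_ty$$
exists for every $y\in E$. Reich [1] proved this for every $m$-accretive operator with a zero in a uniformly smooth space. Lemma 1.2 below gives other cases.

Combining Halpern's iteration [2] with the proximal point algorithm [3] leads to
$$x_0,u\in E,\qquad y_n=J_{r_n}(x_n+e_n),\qquad x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_ny_n,\tag{H}$$
where $e_n$ is the error made at step $n$. **We assume throughout that**

- (P1) $\alpha_n\in(0,1)$, $\beta_n\ge0$, $\alpha_n+\beta_n+\gamma_n=1$ and $\gamma_*:=\inf\gamma_n>0$;
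- (P2) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (P3) $\inf r_n>0$, and either $r_{n+1}/r_n\to1$ or $r_n\to\infty$.

Kamimura and Takahashi [4] and Xu [5] obtained strong convergence for algorithms of this kind in Hilbert spaces under Rockafellar's condition $\sum\|e_n\|<\infty$. Boikanyo and Moroşanu [6] treated the alternative condition $\|e_n\|=o(\alpha_n)$. Qin, Cho and Wang [7, Theorem 2.5] considered a reflexive space with a UG norm in which $C=\overline{D(A)}$ is convex, has normal structure and is the range of a sunny nonexpansive retraction $Q_C$. They proved strong convergence of
$$x_{n+1}=\alpha_nu+(1-\alpha_n)\bigl(\beta_nx_n+\gamma_nJ_{r_n}(x_n+e_{n+1})+\delta_nQ_Cf_n\bigr)\tag{QCW}$$
for bounded $\{f_n\}$ and summable $\{\|e_n\|\}$ and $\{\delta_n\}$. Later work has supplied quantitative results for such algorithms [8, 9], and approximate solutions under nonsummable errors in Hilbert spaces [10].

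The conditions just mentioned restrict only the size of the errors. Two questions remain.

1. Is cancellation among the errors enough, although they pass through a nonlinear resolvent and the iterates are not known to lie in a compact set?
2. What is the weakest hypothesis on the errors under which a theorem of this generality holds?

We answer both questions in Section 2. For a sequence $c=\{c_k\}$ of numbers or vectors, define its *discounted sums* by $S_0(c)=0$ and $S_{n+1}(c)=(1-\alpha_n)S_n(c)+c_n$. Thus
$$S_n(c)=\sum_{k<n}\omega_{k,n}c_k,\qquad \omega_{k,n}=\prod_{i=k+1}^{n-1}(1-\alpha_i).$$
Operations inside $S_n$ are taken termwise. Our conditions are the following.

- **(E1)** $\sup_nS_n(\|e\|)<\infty$.
- **(E2)** For each $\varepsilon>0$ there is a finite-dimensional subspace $F$ with $\limsup_nS_n(\operatorname{dist}(e,F))\le\varepsilon$.
- **(E3)** The strong limit $b=\lim_nS_n(\gamma e)$ exists.

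Like the classical conditions, they do not change under an equivalent renorming. Theorem 2.1 shows that they give $x_n\to Q(u+b)$ for every UG norm and every $m$-accretive operator with convergent paths. Theorem 2.3 shows that, in a separable space of dimension at least two, no other error sequence works for all such norms and operators.

Cancellation conditions like (E3) are familiar in stochastic approximation, from Kushner and Clark [11] and Wang, Chong and Kulkarni [12]. On finite time intervals, the related question of oscillating forcing terms in evolution equations was studied by Schechter [13] and by Bothe [14], who showed that a nonsmooth norm can be an obstruction. Our main new tool is Lemma 1.4. Near the zero set, it recovers the duality mapping in any fixed direction from the distances to two suitable zeros.

We begin with elementary properties of the discounted sums.

**Lemma 1.1**

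(a) *$S_n(\alpha)\le1$ and $S_n(\alpha)\to1$. Changing finitely many terms of $c$ changes $S_n(c)$ by $o(1)$.*

(b) *If $a_{n+1}\le(1-\alpha_n)a_n+c_n$ for all $n$, then $a_n\le a_0\prod_{i<n}(1-\alpha_i)+S_n(c)$.*

(c) *Let $z_0=0$ and $z_{n+1}=\beta_nz_n+d_n$. Then $S_n(\gamma z)=S_n(d)-z_n$, and $S_n(\gamma\nu(z))\le S_n(\nu(d))$ for every seminorm $\nu$. If $d_n\to0$, then $z_n\to0$.*

*Proof* Parts (a) and (b) follow by induction and from $\prod(1-\alpha_i)=0$. For (c), write $\beta_n=1-\alpha_n-\gamma_n$. This gives the identity, and the inequality follows by applying (b) to $\nu(z_n)\ge0$. The last assertion holds because $\beta_n\le1-\gamma_*$. □

The next lemma is essentially due to Reich [1] and to Takahashi and Ueda [15]. We recall the proof so as to cover the hypotheses of [7].

**Lemma 1.2** *Let the norm be UG, and let $A$ be $m$-accretive with a zero. Then $A$ has convergent paths in each of the following cases:*

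(a) *$\{J_{t_n}y\}$ has a convergent subsequence whenever $y\in E$ and $t_n\to\infty$;*

(b) *$E$ is reflexive and $D(A)$ lies in a closed convex set $C$ with normal structure.*

*Whenever $A$ has convergent paths, $Q$ is a nonexpansive retraction onto $A^{-1}(0)$, and*
$$Q\bigl(Qy+s(y-Qy)\bigr)=Qy\qquad(0<s<1).\tag{1.3}$$

*Proof* The path $y_t=J_ty$ is bounded, and $\|y_t-J_1y_t\|\le\|y-y_t\|/t\to0$. Hence its strong cluster points are zeros. For each zero $q$, accretivity gives
$$\langle y-y_t,j(y_t-q)\rangle\ge0.\tag{1.4}$$
If $q,q'$ are cluster points, then $\langle y-q',j(q'-q)\rangle\ge0$ and $\langle y-q,j(q-q')\rangle\ge0$. Adding these gives $q=q'$, which proves (a).

In case (b), let $t_n\to\infty$ and put $g(x)=\operatorname{LIM}\|y_{t_n}-x\|^2$, where LIM is a Banach limit. The set $M$ of minimizers of $g$ on $E$ is nonempty, bounded, closed and convex, and $J_1(M)\subset M\cap C$. By Kirk's theorem [16], $J_1$ has a fixed point $q\in M\cap C$. Minimality, (1.1) and (1.2) give $\operatorname{LIM}\langle y-q,j(y_{t_n}-q)\rangle\le0$. Then $g(q)=0$ by (1.4), so (a) applies.

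Finally, $Q$ is a pointwise limit of nonexpansive mappings that fix all zeros. Letting $t\to\infty$ in $J_ty=J_{st}(sy+(1-s)J_ty)$ gives (1.3). □

The proof of the following lemma combines the arguments of Goebel and Kirk [17] and of Reich and Shafrir [18]; compare Suzuki [19].

**Lemma 1.3** *Let $A$ be $m$-accretive in any Banach space. Suppose that $e_n\to0$ and that the sequences $\{x_n\}$, $\{y_n\}$ in (H) are bounded. Then the vectors $v_n=(x_n+e_n-y_n)/r_n\in Ay_n$ tend to $0$.*

*Proof* This is clear if $r_n\to\infty$, so suppose that $r_{n+1}/r_n\to1$. We have
$$x_{n+1}-x_n=\gamma_n(y_n-x_n)+o(1),\qquad x_{n+1}-y_n=\beta_n(x_n-y_n)+o(1).\tag{1.5}$$
If $m-n$ is fixed, then $r_mv_n=x_n-y_n+o(1)$. Accretivity with $\lambda=r_m$ and with $\lambda=r_m/2$ therefore gives
$$\|y_m-y_n\|\le\|x_m-x_n\|+o(1),\tag{1.6}$$
$$2\|y_m-y_n\|\le\|x_m-y_n\|+\|y_m-x_n\|+o(1).\tag{1.7}$$

Put $\rho_n=\|x_n-y_n\|$ and $c=\limsup\rho_n$. By (1.5) and (1.6), $\rho_{n+1}\le\rho_n+o(1)$. From now on let $m\to\infty$ along a subsequence with $\rho_m\to c$. Then $\rho_{m-k}\to c$ for every fixed $k$. Put $s_k=\sum_{i=m-k}^{m-1}\gamma_i$. We claim that, for each fixed $k$,
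$$\Delta_k:=c(1+s_k)-\|y_m-x_{m-k}\|\to0.$$

This holds for $k=0$. Assume it for $k-1$, and write $n=m-k$ and $d=\|y_m-y_n\|$. By (1.5) and (1.6), both $\Delta_k$ and $cs_k-d$ are at least $-o(1)$. The induction hypothesis gives
$$c(s_k+\beta_n)=\|y_m-x_{n+1}\|+o(1)\le\beta_n\bigl(c(1+s_k)-\Delta_k\bigr)+\gamma_nd+o(1).$$
Thus $\beta_n\Delta_k+\gamma_n(cs_k-d)\le o(1)$, so $\beta_n\Delta_k\to0$ and $cs_k-d\to0$.

By (1.5), $\|x_m-y_n\|\le c(s_k-\gamma_n+\beta_n)+o(1)$. Hence (1.7) gives $\Delta_k\le2c\beta_n+o(1)$. It follows that $\Delta_k^2\le2c\beta_n\Delta_k+o(1)\to0$, which proves the claim.

Since $s_k\ge k\gamma_*$ and the sequences are bounded, the claim forces $c=0$. Therefore $v_n\to0$. □

**Lemma 1.4** *Let the norm be UG, let $Q:E\to E$ be nonexpansive with $Qp=p$, let $F$ be a finite-dimensional subspace, and let $R,\varepsilon>0$. There are a finite set $P\subset E$ and a number $\delta>0$ with the following property. Call $x$ admissible if*
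$$\|x-p\|\le R\quad\text{and}\quad\|x-Qw\|\le\|x-w\|+\delta\quad\text{for all }w\in P.$$
*If $x,x'$ are admissible and $\bigl|\|x-Qw\|-\|x'-Qw\|\bigr|\le\delta$ for all $w\in P$, then*
$$|\langle v,j(x-p)-j(x'-p)\rangle|\le\varepsilon\|v\|\qquad(v\in F).$$

*Proof* By translation we may assume that $p=0$, so that $\|Qy\|\le\|y\|$. It suffices to treat one unit vector $v$. Indeed, we can then apply the result to a basis of $F$ with a smaller $\varepsilon$, and take the union of the sets $P$ and the least $\delta$.

For $0<s<1/2$, the contraction principle gives a point $z_s$ with
$$z_s=(1-s)\frac{a_++a_-}{2},\qquad a_\pm=Q(z_s\pm sv).$$
From $\|z_s\|\le(1-s)(\|z_s\|+s)$ we get $\|z_s\|\le1$. By convexity and (1.1),
$$\|z_s\|^2\le\frac{1-s}{2}\bigl(\|z_s+sv\|^2+\|z_s-sv\|^2\bigr)\le(1-s)\Bigl(\|z_s\|^2+s\langle v,j(z_s+sv)-j(z_s-sv)\rangle\Bigr).$$
Hence $\|z_s\|^2\le|\langle v,j(z_s+sv)-j(z_s-sv)\rangle|$, which tends to $0$ as $s\to0$ by (1.2). In particular,
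$$\frac{a_++a_-}{2}-z_s=\frac{s}{1-s}z_s=o(s).\tag{1.8}$$

Take $P=\{z_s+sv,z_s-sv\}$ and $\delta=s^2$. All estimates below are uniform over admissible $x$. Put
$$D_\pm=\|x-a_\pm\|^2-\|x-z_s\|^2\pm2s\langle v,j(x)\rangle.$$
Admissibility and (1.1) give
$$\|x-a_\pm\|^2\le\|x-z_s\mp sv\|^2+O(s^2)\le\|x-z_s\|^2\mp2s\langle v,j(x-z_s\mp sv)\rangle+O(s^2).$$
Since $z_s\to0$, (1.2) shows that $D_\pm\le o(s)$. On the other hand, convexity and (1.8) give
$$D_++D_-\ge2\Bigl\|x-\frac{a_++a_-}{2}\Bigr\|^2-2\|x-z_s\|^2=o(s).$$
So $D_+$ and $D_-$ are both $o(s)$. Subtracting them, we obtain
$$\langle v,j(x)\rangle=\frac{\|x-a_-\|^2-\|x-a_+\|^2}{4s}+o(1).$$
For $x,x'$ as in the statement, the two numerators differ by $O(s^2)$. A sufficiently small $s$ therefore has the required property. □

## 2 Main results

We first prove that the three conditions are sufficient.

**Theorem 2.1** *Let $E$ have a UG norm, and let $A$ be an $m$-accretive operator with convergent paths. Assume (P1)–(P3) and (E1)–(E3). Then, for all $x_0,u\in E$, the sequence generated by (H) converges strongly to the zero $Q(u+b)$ of $A$.*

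*Proof* Put $\bar u=u+b$ and $p=Q\bar u$. By (E3),
$$\gamma_ne_n=S_{n+1}(\gamma e)-(1-\alpha_n)S_n(\gamma e)\to0,$$
so $e_n\to0$.

*Step 1. Boundedness and asymptotic inequalities.* For a zero $q$, put
$$G_n(q)=\|x_n-q\|+\|e_n\|-\|y_n-q\|\ge0.$$
Then
$$\|x_{n+1}-q\|\le(1-\alpha_n)\|x_n-q\|+\alpha_n\|u-q\|+\|e_n\|-\gamma_*G_n(q).\tag{2.1}$$
By Lemma 1.1 and (E1), $\{x_n\}$ and $\{y_n\}$ are bounded. Lemma 1.3 gives $v_n\to0$. Since $y_n=J_t(y_n+tv_n)$, we have $\|y_n-J_tw\|\le\|y_n-w\|+t\|v_n\|$. Letting first $n\to\infty$ and then $t\to\infty$, we get
$$\limsup_{n\to\infty}\bigl(\|y_n-Qw\|-\|y_n-w\|\bigr)\le0\qquad(w\in E).\tag{2.2}$$

Take $w=p+s(\bar u-p)$ with $0<s<1$. Then $Qw=p$ by (1.3), and (1.1) gives
$$\|y_n-w\|^2\le\|y_n-p\|^2-2s\langle\bar u-p,j(y_n-w)\rangle.$$
Thus (2.2) yields $\limsup_n\langle\bar u-p,j(y_n-w)\rangle\le0$. Let $s\to0$ and use (1.2). Writing $j_n=j(y_n-p)$, we obtain
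$$\limsup_{n\to\infty}\langle\bar u-p,j_n\rangle\le0.\tag{2.3}$$

*Step 2. A recursion that retains the directions of the errors.* Define $\lambda_0=0$ and $\lambda_{n+1}=\beta_n\lambda_n+\alpha_n$. By Lemma 1.1, $\lambda_n\to0$ and $S_n(\gamma\lambda)\to1$. The vectors $\xi_n=x_n-p-\lambda_n(u-p)$ satisfy
$$\xi_{n+1}=\beta_n\xi_n+\gamma_n(y_n-p).$$
Accretivity gives $\|y_n-p\|^2\le\langle x_n+e_n-p,j_n\rangle$. Since $2\langle\xi_n,j_n\rangle\le\|\xi_n\|^2+\|y_n-p\|^2$, it follows that
$$\|y_n-p\|^2\le\|\xi_n\|^2+2\langle\lambda_n(u-p)+e_n,j_n\rangle.$$
Put $\eta_n=\gamma_n(e_n-\lambda_nb)$. By convexity of the squared norm,
$$\|\xi_{n+1}\|^2\le(1-\alpha_n)\|\xi_n\|^2+2\gamma_n\lambda_n\langle\bar u-p,j_n\rangle+2\langle\eta_n,j_n\rangle.$$
In view of (2.3) and Lemma 1.1, the theorem will follow from
$$S_n\bigl(\{\langle\eta_k,j_k\rangle\}_k\bigr)\to0.\tag{2.4}$$
Note that $\{\eta_n\}$ satisfies (E1) and (E2), and that $S_n(\eta)\to0$.

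*Step 3. The functionals $j_k$ fluctuate only boundedly often.* Put $M=\sup_nS_n(\|\eta\|)$ and choose $R>\sup_n\|y_n-p\|$. Fix $\varepsilon\in(0,1)$ and a finite-dimensional subspace $F$ with
$$\limsup_nS_n(\operatorname{dist}(\eta,F))\le\varepsilon.$$
Take $P$ and $\delta$ from Lemma 1.4. By (2.2), $y_k$ is admissible for all large $k$.

The set $W_n=\{k<n:\omega_{k,n}>\varepsilon\}$ is an interval of integers $[m,n-1]$, and $m=m(n)\to\infty$. Moreover,
$$\sum_{k\in W_n}(\alpha_k+\|e_k\|)\le\varepsilon^{-1}\Bigl(1+\sup_lS_l(\|e\|)\Bigr).$$
Fix a zero $q$. By (2.1), the sum of the upward jumps of the bounded sequence $\|x_k-q\|$ on $W_n$ is bounded independently of $n$. Hence so is its total variation on $W_n$. Summing (2.1) also bounds $\sum_{k\in W_n}G_k(q)$. Therefore the total variation on $W_n$ of
$$\|y_k-q\|=\|x_k-q\|+\|e_k\|-G_k(q)$$
is at most a constant $V(q)$ that does not depend on $n$.

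Divide $W_n$ into consecutive intervals as follows. If the current interval starts at $i$, start the next one at the first $k>i$ for which
$$\bigl|\|y_k-Qw\|-\|y_i-Qw\|\bigr|>\delta\quad\text{for some }w\in P.$$
There are at most $L=1+\delta^{-1}\sum_{w\in P}V(Qw)$ intervals. If $n$ is large and $k$ lies in the interval starting at $i$, Lemma 1.4 gives $|\langle v,j_k-j_i\rangle|\le\varepsilon\|v\|$ for $v\in F$. A nearest point to $\eta_k$ in $F$ has norm at most $2\|\eta_k\|$. Hence
$$|\langle\eta_k,j_k-j_i\rangle|\le2\varepsilon\|\eta_k\|+2R\operatorname{dist}(\eta_k,F).\tag{2.5}$$

*Step 4. Cancellation.* On each of these intervals $[i,l]$,
$$\Bigl\|\sum_{k=i}^{l}\omega_{k,n}\eta_k\Bigr\|=\|\omega_{l,n}S_{l+1}(\eta)-\omega_{i-1,n}S_i(\eta)\|\le2\sup_{k\ge m}\|S_k(\eta)\|.$$
The indices before $W_n$ satisfy
$$\sum_{k<m}\omega_{k,n}\|\eta_k\|=\omega_{m-1,n}S_m(\|\eta\|)\le\varepsilon M.$$
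Replacing $j_k$ by $j_i$ on each interval and using (2.5), we arrive at
$$\Bigl|\sum_{k<n}\omega_{k,n}\langle\eta_k,j_k\rangle\Bigr|\le\varepsilon MR+2\varepsilon M+2RS_n(\operatorname{dist}(\eta,F))+2LR\sup_{k\ge m}\|S_k(\eta)\|.$$
The upper limit of the right side is at most $\varepsilon(MR+2M+2R)$. Since $\varepsilon$ is arbitrary, (2.4) holds. Thus $\xi_n\to0$ and $x_n\to p$. □

**Remark 2.2** Each of the conditions $\sum\|e_n\|<\infty$ and $\|e_n\|=o(\alpha_n)$ implies $S_n(\|e\|)\to0$, and hence (E1)–(E3) with $b=0$. The proof is deterministic, so the errors may depend on the iterates.

For $A=0$ and $x_0=u=0$, we have $x_n=S_n(\gamma e)$. Thus, for a fixed UG norm and errors satisfying (E1) and (E2), convergence for the zero operator implies convergence for every $m$-accretive operator with convergent paths.

We turn to the converse, in which nothing is assumed about the errors in advance.

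**Theorem 2.3** *Let $E$ be a separable Banach space with $\dim E\ge2$. Assume (P1)–(P3), and let $\{e_n\}$ be any sequence in $E$. The following are equivalent.*

(i) *Conditions (E1)–(E3) hold.*

(ii) *For every equivalent UG norm, every operator that is $m$-accretive for that norm and has convergent paths, and all $x_0,u\in E$, the sequence generated by (H) converges strongly.*

*If (i) fails, the counterexample to (ii) can be chosen so that the norm also has normal structure and $A=I-T$ for a nonexpansive mapping $T:E\to E$.*

*Proof* Theorem 2.1 shows that (i) implies (ii).

If (E3) fails, take $T=I$ and $x_0=u=0$, as in Remark 2.2. An equivalent UG norm with normal structure is supplied by Step 3 below, with any decomposition $E=H\oplus\mathbb Rz$ and with all $\mu_i\equiv1$.

Suppose, then, that (E3) holds and that (E1) or (E2) fails. As before, $e_n\to0$. We construct an operator that converts errors into a drift along one line, during selected periods only.

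*Step 1. Reduction to a hyperplane.* We can write $E=H\oplus\mathbb Rz$, with $H$ a closed hyperplane, so that the $H$-components of the errors still violate (E1) or (E2). If (E2) fails, any $z\ne0$ will do. If (E1) fails, one of any two independent vectors $z,z'$ will do, because $\operatorname{dist}(\cdot,\mathbb Rz)+\operatorname{dist}(\cdot,\mathbb Rz')$ is an equivalent norm.

Write points as pairs $(a,t)\in H\times\mathbb R$, and put
$$e_n=(e_n',e_n''),\qquad x_0=0,\qquad u=-b=(u',u'').$$
Our mapping will have the form $T(a,t)=(0,\tau(a,t))$. With $A=I-T$, $x_n=(a_n,t_n)$ and $y_n=(c_n,s_n)$, the first coordinates in (H) satisfy
$$(1+r_n)c_n=a_n+e_n',\qquad a_{n+1}=\alpha_nu'+\beta_na_n+\gamma_nc_n.\tag{2.6}$$
They do not depend on $\tau$. Since $\sup_n\bigl(\beta_n+\gamma_n/(1+r_n)\bigr)<1$, we have $a_n\to0$ and $c_n\to0$.

For any seminorm $\nu$ on $H$, Lemma 1.1(c) gives $S_n(\gamma\nu(a))\le\nu(u')+S_n(\nu(c))$. Together with (2.6), this yields
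$$S_n(\nu(e'))\le K\bigl(\nu(u')+S_n(r\nu(c))\bigr),\tag{2.7}$$
where $K$ depends only on $\gamma_*$ and $\inf r_n$.

Choose finite-dimensional subspaces $F_1\subset F_2\subset\cdots$ with dense union in $H$, and put
$$\nu_m(a)=\operatorname{dist}(a,F_m)+\|a\|/m.$$
Then $\nu_m\le2\|\cdot\|$ and $\nu_m\to0$ pointwise. The failure of (E1) or (E2) implies $\inf_m\limsup_nS_n(\nu_m(e'))>0$. By (2.7), after discarding finitely many of the seminorms and renumbering, there is $\varepsilon>0$ with
$$\limsup_{n\to\infty}S_n(r\nu_m(c))>\varepsilon\qquad\text{for all }m.\tag{2.8}$$

*Step 2. The drift.* Let $\zeta=0$ on $(-\infty,\frac12]$, $\zeta(\sigma)=\cos^2\pi\sigma$ on $[\frac12,1]$, and $\zeta=1$ on $[1,\infty)$. This is a $C^1$ function with $|\zeta'|\le\pi$ and $(\zeta')^2\le4\pi^2\zeta$.

Put $N_0=1$, and suppose that $N_{m-1}$ has been chosen. Since $c_k\to0$, there is $k_m\ge N_{m-1}$ with
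$$\nu_m(c_k)\le\min\Bigl\{1,\Bigl(m\sum_{i<N_{m-1}}r_i\Bigr)^{-1}\Bigr\}\qquad(k\ge k_m).\tag{2.9}$$
By (2.8) and Lemma 1.1(a), there is $n_m>k_m$ with
$$\sum_{k_m\le k<n_m}\omega_{k,n_m}r_k\nu_m(c_k)>\varepsilon.\tag{2.10}$$
Let $I_m$ be the set of those $k\in[k_m,n_m)$ for which $h_k:=\nu_m(c_k)>0$. For $k\in I_m$, the Hahn–Banach theorem gives $\varphi_k\in H^*$ with $|\varphi_k|\le\nu_m$ and $\varphi_k(c_k)=h_k$. Define
$$\chi_k(a)=h_k\,\zeta\bigl(\varphi_k(a)/h_k\bigr).$$
Then $0\le\chi_k\le h_k\le1$, $\chi_k(c_k)=h_k$, and $\chi_k$ vanishes near $0$. The function
$$\chi^{(m)}=\max\{\chi_k:k\in I_1\cup\dots\cup I_m\}$$
also vanishes near $0$, so $\chi^{(m)}(c_n)=0$ for large $n$. Choose $N_m>n_m$ with $S_{N_m}(r\chi^{(m)}(c))\le1/m$. This completes the induction.

Let $\chi=\sup_k\chi_k$, where $k$ runs through $\bigcup_mI_m$. By (2.9), the functions from stages after $m$ contribute at most $1/m$ to $S_{N_m}(r\chi(c))$. Together with (2.10), this gives
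$$\liminf_{n\to\infty}S_n(r\chi(c))=0,\qquad\limsup_{n\to\infty}S_n(r\chi(c))\ge\varepsilon.\tag{2.11}$$

Put $\tilde t=\max\{-1,\min\{1,t\}\}$, and define
$$\tau_k(a,t)=\tilde t+(1-\tilde t)\chi_k(a),\qquad\tau(a,t)=\sup_k\tau_k(a,t)=\tilde t+(1-\tilde t)\chi(a).$$

*Step 3. The norm.* Let $\{g_i\}_{i\ge1}$ be dense in the unit ball of $H$. For $\lambda>0$ put
$$\mu_i(\lambda)=\inf\Bigl(\{1\}\cup\bigl\{h_k\zeta(\sigma):k\in\textstyle\bigcup_mI_m,\ \sigma\in\mathbb R,\ 2|\zeta'(\sigma)\varphi_k(g_i)|\ge\lambda\bigr\}\Bigr).$$
This function is nondecreasing. It is also positive: only finitely many $k$ can occur because $\nu_m(g_i)\to0$, and for these the inequality $|\zeta'(\sigma)|\ge\lambda/4$ keeps $\zeta(\sigma)$ away from $0$. Define
$$\vartheta_i(\lambda)=\frac1{(4\pi)^2}\int_0^{|\lambda|}(|\lambda|-s)\mu_i(s)\,ds.$$
Each $\vartheta_i$ is even and strictly convex, with $\vartheta_i(0)=0$ and $|\vartheta_i'(\lambda)|\le|\lambda|$. Moreover, $\vartheta_i(\lambda)\le\mu_i(|\lambda|)$ for $0<|\lambda|\le4\pi$.

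On $E^*=H^*\times\mathbb R$, let
$$\Theta(\varphi,\psi)=\psi^2+(\|\varphi\|-4\pi)^++\sum_{i\ge1}2^{-i}\vartheta_i(\varphi(g_i)).$$
This function is even, convex, weak* lower semicontinuous and Lipschitz on bounded sets. The set $B^*=\{\Theta\le1\}$ is bounded and contains a neighbourhood of $0$. It is therefore the dual unit ball of an equivalent norm $|\cdot|$ on $E$, and $|(0,t)|=|t|$.

We check that this norm is UG by Šmulyan's argument (see [20]). Let $|w_n|=1$, $\lambda_n\downarrow0$ and $v\in E$, and let $f_n^\pm\in B^*$ be norming functionals for $w_n\pm\lambda_nv$. The dual norms of the midpoints $f_n=(f_n^++f_n^-)/2$ tend to $1$, so $\Theta(f_n)\to1$. Hence
$$\tfrac12\Theta(f_n^+)+\tfrac12\Theta(f_n^-)-\Theta(f_n)\to0,$$
and the same holds for each convex summand of $\Theta$. Strict convexity on compact intervals shows that $f_n^+-f_n^-$ tends to $0$ at $z$ and at every $g_i$, and therefore weak*. Consequently
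$$0\le\frac{|w_n+\lambda_nv|+|w_n-\lambda_nv|-2}{\lambda_n}\le(f_n^+-f_n^-)(v)\to0,$$
as required.

Next we show that $T$ is nonexpansive. On each of the regions $t\le-1$, $|t|\le1$ and $t\ge1$, the function $\tau_k$ agrees with a $C^1$ function. With $\sigma=\varphi_k(a)/h_k$, its derivative $(\varphi,\psi)$ there satisfies
$$\varphi=(1-\tilde t)\zeta'(\sigma)\varphi_k,\qquad\psi\in\{0,\,1-h_k\zeta(\sigma)\}.$$
Here $\|\varphi\|\le4\pi$, and $\vartheta_i(\varphi(g_i))\le h_k\zeta(\sigma)$ by the definition of $\mu_i$. Thus
$$\Theta(\varphi,\psi)\le(1-h_k\zeta(\sigma))^2+h_k\zeta(\sigma)\le1.$$
Integration along segments shows that each $\tau_k$ is $1$-Lipschitz for $|\cdot|$. So is their supremum $\tau$, and $T$ is nonexpansive.

To obtain normal structure we use a standard device (see [20]). Take a sequence $\{g_i^*\}$ in the unit ball of $H^*$ that separates points, and put
$$|(a,t)|_1^2=|(a,t)|^2+\sum_i2^{-i}g_i^*(a)^2.$$
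This equivalent norm is again UG. It dominates $|\cdot|$ and agrees with it on $\mathbb Rz$, so $T$ remains nonexpansive.

Suppose that a bounded convex set of $|\cdot|_1$-diameter $d>0$ contains two points with different $H$-components $a,a'$. The squared distance from their midpoint to any point of the set is at most $d^2-\frac14\sum_i2^{-i}g_i^*(a-a')^2<d^2$. If there are no such points, the set is a segment, and its midpoint is not diametral. Hence $|\cdot|_1$ has normal structure.

The operator $A=I-T$ is $m$-accretive for $|\cdot|_1$, and $A0=0$. The range of $T$ lies in a compact segment, and $J_ty=(y+tTJ_ty)/(1+t)$. So $A$ has convergent paths by Lemma 1.2(a).

*Step 4. Divergence.* The second coordinates in (H) satisfy
$$s_n=t_n+e_n''+r_n\bigl(\tau(c_n,s_n)-s_n\bigr),\qquad t_{n+1}=\alpha_nu''+\beta_nt_n+\gamma_ns_n.$$
Since $S_n(\alpha)u+S_n(\gamma e)\to u+b=0$, it follows that
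$$t_n=S_n\bigl(\gamma r(\tau(c,s)-s)\bigr)+o(1).\tag{2.12}$$
Suppose that $t_n\to\ell$. Then $s_n\to\ell$ as well, because $\gamma_n\ge\gamma_*$.

If $\ell>0$, then eventually $s_n>0$, and so $\tau(c_n,s_n)-s_n\le\chi(c_n)$. By (2.11) and (2.12), $\ell\le0$.

If $\ell\le0$, then eventually $s_n\le\frac12$, and so $\tau(c_n,s_n)-s_n\ge\frac12\chi(c_n)$. By (2.11) and (2.12), $\ell\ge\gamma_*\varepsilon/2>0$.

Both cases are contradictory, so $\{x_n\}$ diverges. □

**Remark 2.4** If $E$ is also reflexive, these counterexamples satisfy all the hypotheses of [7, Theorem 2.5] on the space and the operator, with $C=E$.

For an illustration, let $\alpha_n=1/(n+2)$, $\beta_n=0$ and $e_n=(-1)^n(n+2)^{-\theta}v$ with $v\ne0$. For $\theta=1$, Theorem 2.1 applies with $b=0$, although neither classical condition holds. For $0<\theta<1$, condition (E1) fails. The algorithm can then diverge even in a smooth plane, although $\sum e_n$ converges.

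Theorem 2.1 also covers errors outside the resolvent and viscosity terms.

**Corollary 2.5** *Let $E$, $A$ and the parameters be as in Theorem 2.1, and let $f:E\to E$ be a contraction. Suppose that $\{e_n\}$ and $\{d_n\}$ both satisfy (E1) and (E2), that $d_n\to0$, and that $S_n(\gamma e+d)\to b$. Then the sequence*
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nJ_{r_n}(x_n+e_n)+d_n$$
*converges strongly to the unique point $p$ with $p=Q(f(p)+b)$.*

*Proof* The contraction principle gives $p$. Let $x_n'$ be generated with the same errors and with $f(p)$ in place of $f(x_n)$. With $z_n$ as in Lemma 1.1(c), the sequence $x_n'-z_n$ satisfies (H) with errors $e_n+z_n$. By that lemma, $z_n\to0$ and these errors satisfy (E1)–(E3) with limit $b$. Hence $x_n'\to p$.

We finish by Suzuki's comparison argument [21]. If $\kappa<1$ is the Lipschitz constant of $f$, then
$$\|x_{n+1}-x_{n+1}'\|\le(1-(1-\kappa)\alpha_n)\|x_n-x_n'\|+\kappa\alpha_n\|x_n'-p\|.$$
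Therefore $x_n-x_n'\to0$. □

This contains the convergence assertion of [7, Theorem 2.5]. Indeed, Lemma 1.2(b) applies there, and (QCW) has the above form with weights $(1-\alpha_n)(\beta_n+\delta_n)$ and $(1-\alpha_n)\gamma_n$ and with the summable errors $d_n=(1-\alpha_n)\delta_n(Q_Cf_n-x_n)$.

For random errors of order $1/n$, neither independence nor a second moment is needed.

**Corollary 2.6** *Let $E$ have a UG norm. Take $\alpha_n=1/(n+2)$, $\beta_n=\beta(1-\alpha_n)$ with $0\le\beta<1$, and $r_n$ as in (P3). Let $e_n=X_n/(n+2)$, where $\{X_n\}$ is a stationary ergodic sequence of Bochner integrable random vectors. Then, almost surely, the sequence (H) converges strongly to*
$$Q\bigl(u+(1-\beta)\mathbb EX_0\bigr),$$
*simultaneously for all $x_0$, all $u$ and all $m$-accretive operators with convergent paths.*

*Proof* Here $S_n(c)=(n+1)^{-1}\sum_{k<n}(k+2)c_k$. Choose finite-dimensional subspaces $F_m$ with $\mathbb E\operatorname{dist}(X_0,F_m)\le1/m$. The pointwise ergodic theorem [22] says that the averages of a stationary ergodic Bochner integrable sequence converge almost surely to its mean. Apply it to $\|X_n\|$, to $\operatorname{dist}(X_n,F_m)$ and to $X_n$. Since $\gamma_n\to1-\beta$, conditions (E1)–(E3) hold almost surely with $b=(1-\beta)\mathbb EX_0$. □

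Smoothness is indispensable in Theorem 2.1, even when the paths converge.

**Proposition 2.7** *Assume (P1)–(P3), and suppose that the norm of $E$ is not Gâteaux differentiable at some unit vector $z$. Then there are an $m$-accretive operator with convergent paths and errors satisfying (E1)–(E3) for which (H), with $x_0=u=0$, diverges.*

*Proof* Put $q(y)=\lim_{s\downarrow0}(\|z+sy\|-1)/s$. This function is sublinear and $1$-Lipschitz, and $q(y+tz)=q(y)+t$. For some $v$ we have $\kappa:=\frac12(q(v)+q(-v))>0$. Define $A$ on $\mathbb Rz$ by
$$A(tz)=\{w:q(w)=0\}.$$
Then $J_ry=q(y)z$ for all $y\in E$ and $r>0$. So $A$ is $m$-accretive and has convergent paths.

Let $e_n=\sigma_n\alpha_nv/\gamma_n$ with $\sigma_n\in\{-1,0,1\}$. Take $|\sigma_n|$ equal to $1$ and to $0$ on alternating blocks, so long that $S_n(\alpha|\sigma|)$ has upper limit $1$ and lower limit $0$. Choose the signs so that $\sigma_nS_n(\alpha\sigma)\le0$. Then
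$$|S_{n+1}(\alpha\sigma)|\le\max\{(1-\alpha_n)|S_n(\alpha\sigma)|,\alpha_n\},$$
so $S_n(\alpha\sigma)\to0$, and (E1)–(E3) hold. However,
$$x_n=S_n\bigl(\alpha q(\sigma v)\bigr)z=\kappa S_n(\alpha|\sigma|)z+o(1)$$
diverges. □

**Example 2.8** Neither (E1) nor (E2) can be deleted from Theorem 2.1 even for the Hilbert norm. Regard complex $\ell_2$ as a real Hilbert space, and let $A$ multiply the $k$th coordinate by $i2^{-k/2}$, $k\ge1$. Take $\alpha_n=1/(n+2)$, $\beta_n=0$, $r_n=1$ and $x_0=u=0$. Write $(1+i2^{-k/2})^{-1}=\rho_k\theta_k$ with $\rho_k>0$ and $|\theta_k|=1$. Put $e_0=e_1=0$ and
$$e_n=\alpha_n\theta_k^{\,n}w_k\qquad(2^k\le n<2^{k+1}).$$
If $w_k$ is the $k$th unit vector, then (E1) holds. If $w_k=k(1,\frac12,\frac13,\dots)$, then (E2) holds. In both cases the partial sums of $\theta_k^{\,n}w_k$ in the $k$th block are $O(k2^{k/2})$, so (E3) holds with $b=0$.

Let $N=2^k$. For $N\le n<2N$, the numbers $Z_n=\theta_k^{-n}x_n(k)$ satisfy $Z_{n+1}=\gamma_n\rho_k(Z_n+\alpha_n)$. Since $\rho_k^N\ge\frac12$, we get
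$$|x_{2N}(k)|+|x_N(k)|\ge\frac12\sum_{n=N}^{2N-1}\frac1{n+2}\cdot\frac{n+1}{2N+1}\ge\frac1{12}.$$
This holds for every $k$, so $\{x_n\}$ does not converge strongly.

**Remark 2.9** Theorem 2.3 concerns all equivalent UG norms at once. It does not assert that (E1) and (E2) are necessary for one prescribed norm. We leave open the description of all error sequences tolerated by every maximal monotone operator with a zero in a Hilbert space with its usual norm.
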